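# Planning in stochastic games: Optimal branching and the price of subgame perfection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse sampling computes near-equilibrium play in a stochastic game at a cost that does not depend on the number of states. However, it expands every joint action, and its cost grows as $\varepsilon^{-2H}$ at accuracy $\varepsilon$ and horizon $H$. We determine which of these costs are necessary. For simultaneous-move zero-sum games with $A$ and $B$ actions, we give a variance-reduced planner with branching factor $O(A+B)$ rather than $AB$, which is optimal up to a universal constant. For general-sum games, the answer depends on the solution concept. If play must be near equilibrium after every history with high probability, then $\varepsilon^{-2H}$ is the correct rate up to logarithmic factors, even with two players and two actions. If equilibrium is required only at the start of the game, and the planner's randomness is public, then the correct rate is $\varepsilon^{-2}$, up to logarithmic factors, at every fixed horizon.

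## 1 Introduction

When a sequential decision problem has too many states to enumerate, one can still plan from the current state by calling a simulator. Kearns, Mansour and Ng [KMN02] showed that for Markov decision processes (MDPs), the number of calls need not depend on the size of the state space. Kearns, Mansour and Singh [KMS00] extended their sparse sampling method to general-sum stochastic games. It draws roughly $\varepsilon^{-2}$ successors for every joint action at every node of a lookahead tree.

Later work improved this cost for MDPs with favorable action gaps [GVM16] and for entropy-regularized problems [GDM+19, MRZ25]. Multilevel Monte Carlo gives nearly the rate $\varepsilon^{-2}$ for Lipschitz nested expectations of fixed depth [SW23]. Closest to our zero-sum result, Beck et al. [BJKK23] obtained a cost polynomial in $1/\varepsilon$ for discounted fixed-point equations with a sup-norm Lipschitz nonlinearity. Their framework covers zero-sum games, but it evaluates every joint action, and its branching factor is polynomial in the number of joint actions and the effective horizon.

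These results leave two questions about games. First, must a planner branch over joint actions? Second, can variance reduction help in general-sum games, whose equilibrium payoffs are discontinuous in the model? We answer the first question for zero-sum games, and we show that the answer to the second depends on whether the equilibrium must be subgame perfect.

### 1.1 Some background

An $n$-player stochastic game has a countable state space and finite action sets $\mathcal A_1,\dots,\mathcal A_n$, with product $\mathcal A$. A joint action at a state generates a random reward vector $r\in[0,1]^n$ and a next state $s'$. A *simulator call* returns an independent copy of $(r,s')$ for any joint action at any state encountered so far.

Unless stated otherwise, the game lasts $H$ steps, the step index is part of the state, and we set $\gamma=1$ and $\bar H=H$. For zero-sum games we also consider an infinite horizon with discount $\gamma<1$, and then $\bar H=1/(1-\gamma)$.

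In a *zero-sum* game there are two players, who receive $r$ and $1-r$. The value satisfies Shapley's equation [Sha53]:
$$V^\star(s)=\operatorname{val}\big(Q^\star(s)\big),\qquad Q^\star(s)(a,b)=\mathbb E[r+\gamma V^\star(s')\mid s,a,b].$$
Here $\operatorname{val}$ is the value of a matrix game in which the row player maximizes. It is 1-Lipschitz in the entrywise maximum norm.

A *planner* is a randomized algorithm that accompanies the play. At each step it observes the state and the previous joint action, calls the simulator, and announces a mixed action for each player. The players then randomize independently. All computations of the planner are public and form part of the history, so the planner also supplies public randomness. Its *cost* is the largest expected number of calls in one step, over all games and histories.

The *gain* of a player at a history is the largest increase in expected future reward that the player can obtain by deviating while the others follow the planner. The deviator knows the game and sees the announcements. We call a planner

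- **$\varepsilon$-Nash** if all gains are at most $\varepsilon$ at the start of the game;
- **$\varepsilon$-perfect** if all gains are at most $\varepsilon$ at every history ending with the arrival of a new state, including histories with deviations;
- **strongly $\varepsilon$-perfect** if at every such history, with probability at least $1-\varepsilon$ over the current computation, all gains evaluated after the announcement are at most $\varepsilon$.

A strongly $\varepsilon$-perfect planner is $(1+\bar H)\varepsilon$-perfect, and an $\varepsilon$-perfect planner is $\varepsilon$-Nash.

### 1.2 Contributions of this paper

**Upper and lower bounds:** For fixed horizon and action sets, we obtain the following optimal costs, up to logarithmic factors.

| Game | Requirement | Optimal cost |
|---|---|---|
| Zero-sum | any of the three | $\varepsilon^{-2}$ |
| General-sum | strongly perfect | $\varepsilon^{-2H}$ |
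| General-sum | perfect | between $\varepsilon^{-H}$ and $\varepsilon^{-2H}$ |
| General-sum | Nash | $\varepsilon^{-2}$ |

For zero-sum games we also show that the optimal branching factor is $\Theta(|\mathcal A_1|+|\mathcal A_2|)$.

**Techniques and their origins:** Both new planners use multilevel Monte Carlo [Hei01, Gil08]. The zero-sum planner truncates the levels at random [RG15] and limits the movement of successive value estimates, as in truncated variance-reduced value iteration [JKSW24]. It solves each stage game by sampled self-play [GK95, ACFS02], which has also been used in game trees [LKLB13]. The players run the bandit algorithm of [AB09] with a form of implicit exploration [Neu15].

The lower bound combines comparator gadgets of the kind used in [DGP09] with broadcasting on trees [EKPS00]. It measures information per expected query, as in [BB20].

The Nash planner uses sets of promised payoffs [APS90, MG07, MI09]. To keep its promises, it samples a Gibbs distribution using a Poisson estimator [BPRF06]. Gibbs sampling from sample access was used to preserve incentives in [DHKN17].

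**Notation:** We write $x_+=\max(x,0)$. The symbols $c$ and $C$ denote positive constants whose values may vary. They are universal, except in Theorem 3, Section 5 and Appendix C, where they may depend on $(n,|\mathcal A|,H)$.

## 2 Main results

We treat zero-sum games in Section 2.1, perfect equilibria in Section 2.2, and Nash equilibria in Section 2.3.

### 2.1 Zero-sum games

Let $K=|\mathcal A_1|+|\mathcal A_2|$. For $\beta>2$, put $C_\beta=C_0(1-2/\beta)^{-4}$, where $C_0$ is a sufficiently large universal constant.

**Theorem 1.** *Let $\beta>2$ and $\varepsilon\in(0,1)$. In any zero-sum game, $V^\star(s)$ can be estimated within $\varepsilon$, with probability at least $3/4$, using at most $N(\varepsilon)$ calls in expectation, where:*

*(a) for horizon $H$, $\quad N(\varepsilon)=(C_\beta K)^H(H/\varepsilon)^\beta$;*

*(b) for a discount satisfying $C_\beta K\gamma^\beta\le1$, $\quad N(\varepsilon)=\big(\gamma(1-\gamma)\varepsilon\big)^{-\beta}$.*

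*In both cases there is a strongly $\varepsilon$-perfect planner with cost at most*
$$C\log^2(K)\,\log^2(2\bar H/\varepsilon)\;N\big(\varepsilon/(10\bar H)\big).$$

The proof is in Section 3. Taking $\beta=3$ in part (a) gives $(CK)^H(H/\varepsilon)^3$. By comparison, the game tree has $|\mathcal A_1|^H|\mathcal A_2|^H$ leaves even when transitions are deterministic. Taking $\beta=2+1/\log(2H/\varepsilon)$ gives the first row of the table.

**Comparison with lower bounds:** The construction of [KMN02] shows that this branching factor is optimal. Let the player with more actions, say $A\ge K/2$ of them, control a deterministic tree. That player receives a unit reward either nowhere, or at one uniformly chosen state-action pair of the last step. An estimator with accuracy $\varepsilon<1/2$ must query this pair with probability at least $1/2$. It therefore makes at least $A^H/2$ calls in expectation.

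Under discounting, the same argument applies whenever $\gamma^{H-1}>2\varepsilon$. In addition, order $\varepsilon^{-2}$ calls are needed to estimate a Bernoulli mean, or to choose between two Bernoulli rewards. Hence the optimal exponent $\beta^\star$ of $1/\varepsilon$ in discounted zero-sum games satisfies
$$\max\Big\{2,\frac{\log(K/2)}{\log(1/\gamma)}\Big\}\le\beta^\star\le\max\Big\{3,\frac{\log(CK)}{\log(1/\gamma)}\Big\}.$$
Part (b) also shows that $\beta^\star\to2$ as $K\gamma^2\to0$.

### 2.2 Perfect equilibria in general-sum games

Without the zero-sum assumption, the exponent of $1/\varepsilon$ must grow with the horizon.

**Theorem 2.** *(a) Let $\varepsilon\le1/(448H)$. On finite games with two players and two actions each, every $\varepsilon$-perfect planner has cost at least $(c/(H\varepsilon))^{H}$. Every strongly $\varepsilon$-perfect planner has cost at least $(c/(H\varepsilon))^{2H}$.*

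*(b) For any number of players and any $\varepsilon\in(0,1)$, there is a planner that is both $\varepsilon$-perfect and strongly $\varepsilon$-perfect, with cost at most*
$$\big(C|\mathcal A|H^4\varepsilon^{-2}\log(2n|\mathcal A|H/\varepsilon)\big)^H.$$

The proof is in Section 4. Part (b) is a version of the guarantee in [KMS00], which we include to match our definitions. Part (a) is based on the following game.

**Example 1** (A chain of predictions). Each state at step $t$ has a label $z_t\in\{\pm1\}$, which cannot be read from its name. Whatever the actions, $z_{t+1}=z_t$ with probability $(1+\rho)/2$. The players choose $a_t,b_t\in\{\pm1\}$, and their total rewards are
$$\frac12\sum_{t=1}^H\mathbf 1\{a_t=b_{t+1}\}\qquad\text{and}\qquad\frac12\sum_{t=1}^H\mathbf 1\{a_t=b_t\},\tag{1}$$
where $b_{H+1}:=z_{H+1}$. The state records $a_{t-1}$, so these totals can be paid as per-step rewards in $[0,1]$.

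Player 1 has an incentive of order $\rho$ to play the current label. Player 2 converts this weak preference into an almost deterministic action, which player 1 must predict one step earlier. A small signal is thus restored to constant size at every step.

### 2.3 Nash equilibria in general-sum games

An $\varepsilon$-Nash planner may violate incentives on rare histories. This freedom removes the horizon from the exponent.

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$, there is an $\varepsilon$-Nash planner for $n$-player games of horizon $H$ with cost at most*
$$C\,\varepsilon^{-2}\log^{3H}(1/\varepsilon),$$
*where $C$ depends only on $(n,|\mathcal A|,H)$.*

The proof is in Section 5. The rate is optimal up to the logarithmic factor, even for one player and one step. The planner is history dependent, and the theorem bounds simulator calls rather than computation.

## 3 Proof of Theorem 1

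Call a number $x\in[0,1]$ *$\kappa$-estimable* if, for every $u>0$, it can be estimated within $u$ with probability at least $3/4$ at expected cost at most $\kappa u^{-\beta}$. When $u\ge1/2$, we return $1/2$ at no cost. The theorem follows by iterating one lemma.

**Lemma 1.** *Let $Q(a,b)=\mathbb EX(a,b)$, with $X(a,b)\in[0,1]$. Suppose that one call generates a realization of $X(a,b)$, and that each realization is $\kappa$-estimable, where $\kappa\ge1$.*

*(a) The number $\operatorname{val}(Q)$ is $C_\beta K\kappa$-estimable. At accuracy $u$, the procedure requests only accuracies of at least $(1-1/\beta)u$.*

*(b) At $C\log^2K$ times this cost, one can find a mixed action $\bar p$ such that $\min_bQ(\bar p,b)\ge\operatorname{val}(Q)-2u$ with probability at least $3/4$. The symmetric claim holds for the column player.*

### 3.1 Completing the proof

Apply Lemma 1 with $X=(r+\gamma V^\star(s'))/\bar H$. For a finite horizon, induction shows that $V^\star/H$ is $(C_\beta K)^h$-estimable when $h$ steps remain. This proves part (a).

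For part (b), we claim that $V^\star/\bar H$ is $\gamma^{-\beta}$-estimable at every state. To estimate $X$ within $u'$, it suffices to estimate $V^\star(s')/\bar H$ within $u'/\gamma$. The claim therefore supplies the hypothesis of Lemma 1 with $\kappa=1$, and the lemma returns the claim because $C_\beta K\le\gamma^{-\beta}$.

This induction is well founded. Each recursive call multiplies the tolerance by at least $(1-1/\beta)/\gamma$, which exceeds one because $(1-1/\beta)^\beta\ge1/4>\gamma^\beta$. Tolerances above $1/2$ need no calls.

For the planner, take $u=\varepsilon/(10\bar H^2)$. Generate $C\log(1/u)$ candidates $\bar p$ by Lemma 1(b). For each, estimate $\min_bQ(\bar p,b)$ by applying Lemma 1(a) to a game with one row, and take the median of $C\log(1/u)$ runs. Announce the candidate with the largest estimate. With probability at least $1-u$, it guarantees $V^\star(s)-4\bar Hu$ in the matrix game $Q^\star(s)$. Do the same for the column player.

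The expected shortfall at each step is at most $5\bar Hu$. By telescoping Shapley's equation, each player secures their value up to $5\bar H^2u$ against any opponent. This remains true conditionally on a successful current computation, which has probability at least $1-2u\ge 1-\varepsilon$. All gains are then at most $10\bar H^2u=\varepsilon$. ∎

### 3.2 Proof of Lemma 1

We need a bandit guarantee that depends on the losses only through their second moments.

**Lemma 2.** *A learner with $k$ actions draws $a_t\sim p_t$ and observes a loss $\ell_t\ge0$, for $t=1,\dots,T$. Given the past and $a_t=a$, suppose that $\ell_t$ has mean $\mu_t(a)$ and second moment at most $\sigma^2$. There is an algorithm such that, for every fixed finite set $\mathcal X$ of mixed actions,*
$$\mathbb E\max_{x\in\mathcal X}\Big(\sum_{t=1}^T\big(\ell_t-\langle x,\mu_t\rangle\big)\Big)_+\le6(1+\log|\mathcal X|)\,\sigma\sqrt{kT}.$$

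Appendix A contains the proof.

Fix $u<1/2$ and define
$$u_j=(1-1/\beta)\,u\,2^{j/\beta},\qquad \Delta_j=u_{j+1}-u_j\le(u/\beta)2^{j/\beta}.$$
Let $J\ge1$ be the first index with $u_J\ge1/2$. Sums over $j$ below run from $0$ to $J-1$, and $\Delta=\sum_j\Delta_j$.

**Estimates with small increments:** Given a realization $X$, let $Z_j$ be the median of $C(j+1)$ independent estimates at accuracy $u_j$. Then
$$\mathbb P(|Z_j-X|>u_j)\le2^{-j}/32.$$
Set $Y_J=1/2$. For $j=J-1,\dots,0$, let $Y_j$ be the projection of $Z_j$ onto $[Y_{j+1}-\Delta_j,\,Y_{j+1}+\Delta_j]$.

Consider the excess error $\xi_j=(|Y_j-X|-u_j)_+$, which satisfies $\xi_J=0$. We always have $\xi_j\le\xi_{j+1}+2\Delta_j$. If $|Z_j-X|\le u_j$, we claim that $\xi_j\le\xi_{j+1}$. This is clear when $Y_j=Z_j$. When $Z_j>Y_j=Y_{j+1}+\Delta_j$, we have
$$X-u_j-\xi_{j+1}\le Y_j\le X+u_j,$$
and the remaining case is symmetric.

The matrix $M(a,b)=\mathbb EY_0$ therefore satisfies
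$$\max_{a,b}|M(a,b)-Q(a,b)|\le u_0+\sum_j\frac{2^{-j}\Delta_j}{16}\le u-\frac{3u}{4\beta}.\tag{2}$$

**Nonnegative loss estimates:** Put $\eta=1-2/\beta$ and $w_j=2^{-(1-\eta/2)(J-1-j)}$. Draw $U$ uniformly from $[0,1]$, and compute $Y_j$ only at the levels with $w_j\ge U$. These levels form an initial segment of the recursion. Define
$$\ell^\pm=\sum_j\frac{\mathbf 1\{U\le w_j\}}{w_j}\big(\Delta_j\pm(Y_j-Y_{j+1})\big).$$
Both variables are nonnegative, and $\mathbb E\ell^\pm=\Delta\pm(M(a,b)-1/2)$.

Their sum $W$ depends only on $U$ and has mean $2\Delta$. Minkowski's inequality gives
$$\|W\|_{L^2}\le\sum_j\frac{2\Delta_j}{\sqrt{w_j}}\le\frac{2u}{\beta\sqrt{w_0}}\sum_j2^{-\eta j/4}\le\frac{Cu}{\beta\eta\sqrt{w_0}}=:\sigma.$$
The expected cost of one pair $(\ell^+,\ell^-)$ is at most
$$1+C\kappa\sum_jw_j(j+1)u_j^{-\beta}\le C\kappa u^{-\beta}w_0\sum_j(j+1)2^{-\eta j/2}\le\frac{C\kappa w_0}{\eta^2u^\beta}.\tag{3}$$
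Here we used $u_0^{-\beta}\le4u^{-\beta}$, and absorbed the initial call into the term $j=J-1$.

**Self-play:** Both players run the algorithm of Lemma 2 for $T$ rounds. Each round generates a fresh pair $(\ell_t^+,\ell_t^-)$ at the chosen joint action. The column player receives loss $\ell_t^+$, and the row player receives loss $\ell_t^-$. Return
$$\widehat V=\frac12-\Delta+\frac1T\sum_t\ell_t^+.$$

Compare each player with a fixed optimal strategy for $M$. Let $R_1$ and $R_2$ be the corresponding positive parts in Lemma 2, for the row and column player respectively. Since $\ell_t^+=W_t-\ell_t^-$,
$$\frac1T\sum_t(W_t-2\Delta)-\frac{R_1}T\le\widehat V-\operatorname{val}(M)\le\frac{R_2}T.$$
It follows that $\mathbb E|\widehat V-\operatorname{val}(M)|\le13\sigma\sqrt{K/T}$.

A choice $T\le CK/(\eta^2w_0)$ makes this expectation at most $u/(8\beta)$. Markov's inequality and (2) then give $|\widehat V-\operatorname{val}(Q)|\le u$ with probability at least $3/4$. Multiplying (3) by $T$ proves part (a).

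For part (b), let $\bar p$ be the average of the row player's mixed actions. Lemma 2, with all pure columns as comparators, gives
$$\mathbb E\big(\operatorname{val}(M)-\min_bM(\bar p,b)\big)\le19(1+\log K)\,\sigma\sqrt{K/T}.$$
Increase $T$ by a factor $C\log^2K$, apply Markov's inequality, and use (2) twice. ∎

## 4 Proof of Theorem 2

### 4.1 Proof of Theorem 2(a)

We first show that perfection forces the planner to identify the labels in Example 1, and then bound the cost of doing so.

**Lemma 3.** *In Example 1, take $\rho=\sqrt{112H\varepsilon}$ for an $\varepsilon$-perfect planner, and $\rho=56H\varepsilon$ for a strongly $\varepsilon$-perfect planner. Then $\mathbb P(a_1\ne z_1)\le1/10$.*

The assumption on $\varepsilon$ ensures that $\rho\le1/2$ in both cases.

For the second step, consider a *broadcast tree* whose root, at level 1, has a uniform label. A call at a node of level $t\le H$ creates a new child. The child's label agrees with its parent's with probability $(1+\rho)/2$. Only the labels at level $H+1$ can be observed.

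**Lemma 4.** *Let $\rho\le1/2$. An adaptive algorithm that makes at most $N$ calls and identifies the root label with probability at least $3/4$ must have $N\ge\frac14(6\rho^2)^{-H}$.*

Appendix B contains the proof.

To obtain a finite game, give each step $2L$ names, and assign label $+1$ to a uniformly random half of them. The initial name is uniform. A transition draws the next label and then a uniform name with that label. Rewards before step $H$ reveal nothing about the labels, and a call at step $H$ reveals at most a fresh copy of $z_{H+1}$.

Suppose that the planner has cost $N$, and stop its first computation after $20N$ calls. This changes its output with probability at most $1/20$. For large $L$, the probability that any name repeats is also at most $1/20$. Outside this event, the experiment can be coupled with a broadcast tree whose nodes carry distinct random names independent of their labels.

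By Lemma 3, the resulting algorithm identifies the root label with probability at least $4/5$. Lemma 4 gives $N\ge\frac1{80}(6\rho^2)^{-H}$. Substituting the two values of $\rho$ proves the claim. ∎

#### 4.1.1 Proof of Lemma 3

Set $(\alpha_1,\alpha_2)=(4\varepsilon/\rho,\,24\varepsilon/\rho)$ in the perfect case, and $(\alpha_1,\alpha_2)=(5\varepsilon/\rho,\,9\varepsilon)$ in the strongly perfect case. In both cases $\alpha_1\le1/10$ and
$$H(\rho\alpha_1+\alpha_2)\le\rho/4.\tag{4}$$
We prove by backward induction that, at every history, the planner's recommendations satisfy $\mathbb P(a_t\ne z_t)\le\alpha_1$ and $\mathbb P(b_t\ne z_t)\le\alpha_2$.

Fix a history at step $t$, and condition on the planner's current computation. Let $x$ and $y$ be the announced probabilities of $a_t\ne z_t$ and $b_t\ne z_t$. Let $R_1$ and $R_2$ be the two gains at this point.

**Player 1:** Fix the current joint action, and let both players follow the planner afterwards. Replacing $b_{k+1}$ by $z_{k+1}$ for all $k\ge t$ changes the expectation of the first sum in (1) by at most $H\alpha_2$. Moreover,
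$$\mathbb P(a_k=z_{k+1})=\frac{1+\rho}2-\rho\,\mathbb P(a_k\ne z_k).$$
Whatever the value of $b_t$, playing $z_t$ is therefore better than playing $-z_t$ by at least
$$\tfrac12(\rho-2H\alpha_2-H\rho\alpha_1)\ge\rho/4.$$
Considering the deviation that plays $z_t$ at this step, we obtain $x\le4R_1/\rho$.

**Player 2:** After any current joint action, the expected number of later mismatches $a_k\ne b_k$ is at most $H(\alpha_1+\alpha_2)$. By (4), this is at most $1/4$. If $x\le1/4$, playing $z_t$ is therefore better than playing $-z_t$ by at least
$$\tfrac12\big(1-2x-\tfrac14\big)\ge\tfrac18.$$
Hence $y\le8R_2$ whenever $x\le1/4$.

**Closing the induction:** For a perfect planner, $\mathbb ER_i\le\varepsilon$. Thus $\mathbb Ex\le\alpha_1$ and $\mathbb Ey\le8\varepsilon+4\,\mathbb Ex\le\alpha_2$.

For a strongly perfect planner, with probability at least $1-\varepsilon$ we have $x\le4\varepsilon/\rho\le1/4$ and $y\le8\varepsilon$. Thus $\mathbb Ex\le\alpha_1$ and $\mathbb Ey\le\alpha_2$ in this case too. ∎

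### 4.2 Proof of Theorem 2(b)

Define a memoryless planner by backward induction. For each joint action, simulate $m$ continuations of the game in which the planner itself is followed. Then announce a Nash equilibrium of the matrix game of average returns.

Take $\delta=\varepsilon/(2H^2)$ and $m=\lceil8H^4\varepsilon^{-2}\log(2n|\mathcal A|/\delta)\rceil$. By Hoeffding's inequality, all averages are within $\varepsilon/(4H)$ of their means with probability at least $1-\delta$. On this event, a one-step deviation gains at most $\varepsilon/(2H)$. Its expected gain is therefore at most $\varepsilon/H$.

The gain from an arbitrary deviation is the expected sum of its one-step gains, which proves both equilibrium properties.

For the cost, let $S_h$ be the number of calls needed to simulate $h$ steps of play, including planning. Then $S_0=0$ and $1+S_h\le(1+|\mathcal A|m)(1+S_{h-1})$, which gives the stated bound. ∎

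## 5 Proof of Theorem 3

Although an equilibrium payoff is unstable under estimation error, the set of achievable pairs of payoffs and best-response payoffs is stable. We estimate this set by a multilevel method, and then show how to implement a point in it.

### 5.1 Sets of promises

Put $d=2n$ and $\Lambda=[-1,1]^d$. For a compact convex set $E\subset[0,H]^d$, let $\psi_E(\lambda)=\max_{q\in E}\langle\lambda,q\rangle$ be its support function. We use $\|\cdot\|$ for the supremum norm on $\Lambda$, and $\operatorname{dist}$ for the Hausdorff distance in $\ell_\infty$. Then
$$\operatorname{dist}(E,E')\le\|\psi_E-\psi_{E'}\|\le d\cdot\operatorname{dist}(E,E').$$

A *promise* is a vector $q=(v,w)\in\mathbb R^{2n}$. Its part $v$ records the payoffs from following the planner, and its part $w$ records the best-response payoffs. Given a product distribution $\pi$ and promises $q^a=(v^a,w^a)$ for $a\in\mathcal A$, define $\Phi(\pi,(q^a))=(v,w)$ by
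$$v_i=\sum_a\pi(a)v_i^a,\qquad w_i=\max_{a_i}\sum_{a_{-i}}\pi_{-i}(a_{-i})\,w_i^{(a_i,a_{-i})}.\tag{5}$$

For compact convex sets $(F_a)_{a\in\mathcal A}$, let $\mathcal G((F_a))$ be the convex hull of all points $\Phi(\pi,(q^a))$ with $q^a\in F_a$. For fixed $\pi$, the map $\Phi$ is 1-Lipschitz in $\ell_\infty$. Hence
$$\operatorname{dist}\big(\mathcal G((F_a)),\mathcal G((F_a'))\big)\le\max_a\operatorname{dist}(F_a,F_a').\tag{6}$$

Set $E(s)=\{0\}$ at terminal states, and recursively define
$$F(s,a)=\mathbb E\big[(r,r)+E(s')\big],\qquad E(s)=\mathcal G\big((F(s,a))_a\big).$$
Here the expectation of a random set is the set whose support function is the expected support function.

Every $E(s)$ contains a point of the form $(v,v)$. Indeed, by induction every $F(s,a)$ contains a point $(v^a,v^a)$, and we may take $\pi$ to be a Nash equilibrium of the game with payoffs $(v^a)_a$.

### 5.2 Estimating and implementing promises

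Let $s$ have $h$ steps remaining. For parameters $J\ge1$ and $\delta\le2^{-J}$, we define an estimate $\widehat F(s,a)$ by induction on $h$.

Put $\delta'=\delta^C$ for a sufficiently large $C$. Given a draw $(r,s')$, let $\widehat E_j(s')$ be the result of applying $\mathcal G$ to the estimates $\widehat F(s',\cdot)$ with parameters $(j,\delta')$. If $h=1$, set $\widehat E_j(s')=\{0\}$. Define
$$G_0=\{0\},\qquad G_j=(r,r)+\widehat E_j(s')\quad(j\ge1).$$
With $m_j=\lceil4^{J-j}J\log(1/\delta)\rceil$, form
$$f=\sum_{j=1}^J\frac1{m_j}\sum_{k=1}^{m_j}\big(\psi_{G_j}-\psi_{G_{j-1}}\big)^{(k)}.\tag{7}$$
The summands are independent, and the two sets within a summand share their draw $(r,s')$.

Finally, among the polytopes with vertices in $2^{-J}\mathbb Z^d\cap[0,h]^d$, let $\widehat F(s,a)$ be one whose support function is closest to $f$.

**Lemma 5.** *Computing $f$ takes at most $C4^J\log^{3h}(1/\delta)$ calls, and $\|f\|\le CJ$. Its mean $\bar f=\mathbb E\psi_{G_J}$ satisfies $\|\bar f-\psi_{F(s,a)}\|\le C2^{-J}$. With probability at least $1-\delta$,*
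$$\|f-\bar f\|\le C2^{-J}\qquad\text{and}\qquad\operatorname{dist}\big(\widehat F(s,a),F(s,a)\big)\le C2^{-J}.$$

Appendix C contains the proof.

To implement a promise $q$, we will draw a direction $\lambda$ and select the point of the next set that maximizes $\langle\lambda,\cdot\rangle$. The mean outcome is $\mathbb E\nabla\bar f(\lambda)$. Uniform accuracy of $f$ does not give the same accuracy for gradients, but we can still find a direction with the right distribution.

**Lemma 6.** *Let $\delta=8^{-J}$. Given $q$, there is a procedure that uses at most four independent copies of $f$ in expectation and returns a random $\lambda\in\Lambda$ with a density. If $q$ is within $C2^{-J}$ of $F(s,a)$, where $C$ is the constant of Lemma 5, then*
$$\|\mathbb E\nabla\bar f(\lambda)-q\|_\infty\le C'2^{-J}.$$

### 5.3 Completing the proof

Take $\delta=8^{-J}$. At step $t$, the planner holds estimates $\widehat F(s_t,\cdot)$ and a promise $q_t=(v_t,w_t)$ in the set $\widehat E(s_t)=\mathcal G(\widehat F(s_t,\cdot))$.

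Initially, it computes these estimates with parameters $(J,\delta)$ and chooses $q_1$ to minimize $\max_i(w_{1,i}-v_{1,i})$. Since $E(s_1)$ contains a point $(v,v)$, Lemma 5 and (6) give
$$\mathbb E\max_i(w_{1,i}-v_{1,i})\le C2^{-J}.\tag{8}$$

The planner then repeats three operations.

1. Using the definition of the convex hull, it draws $(\pi_t,(q_t^a))$ with $q_t^a\in\widehat F(s_t,a)$, such that $\Phi(\pi_t,(q_t^a))$ has conditional mean $q_t$. It announces $\pi_t$.
2. After observing the joint action $a_t$, it draws $\lambda$ from Lemma 6 at $(s_t,a_t)$ with target $q_t^{a_t}$. This draw does not use the actual next state.
3. It computes $\widehat E_J(s_{t+1})$ exactly as in the definition of $G_J$, and lets $q_{t+1}$ maximize $\langle\lambda,\cdot\rangle$ over this set.

The point $(r_t,r_t)+q_{t+1}$ maximizes $\langle\lambda,\cdot\rangle$ over a copy of $G_J$ that is independent of $\lambda$. Its conditional mean is thus a subgradient of $\bar f$ at $\lambda$. This equals $\nabla\bar f(\lambda)$ almost surely, because $\lambda$ has a density.

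The estimates at $s_t$ fail with probability at most $|\mathcal A|\delta$, and all promises are bounded. Consequently, under any strategies of the players, Lemma 6 yields
$$\big\|\mathbb E\big[(r_t,r_t)+q_{t+1}-q_t^{a_t}\big]\big\|_\infty\le C2^{-J}.\tag{9}$$

If everyone follows the planner, then (5) gives $\mathbb Ev_{t,i}^{a_t}=\mathbb Ev_{t,i}$. Summing (9) and using $q_{H+1}=0$, we find that player $i$ receives at least $\mathbb Ev_{1,i}-C2^{-J}$.

If only player $i$ deviates, then (5) gives $\mathbb Ew_{t,i}^{a_t}\le\mathbb Ew_{t,i}$, even though the deviator sees the planner's draw. Summing (9) shows that the deviator receives at most $\mathbb Ew_{1,i}+C2^{-J}$.

By (8), every gain is at most $C2^{-J}$. Choose the smallest $J$ for which this is at most $\varepsilon$. Lemmas 5 and 6 then give the stated cost. ∎

### 5.4 Proof of Lemma 6

Let $g(\lambda)=\bar f(\lambda)-\langle\lambda,q\rangle$. By Lemma 5, we can choose $\theta=C2^{-J}$ so that $g\ge-\theta$ on $\Lambda$ and $\mathbb P(\|f-\bar f\|>\theta/4)\le\delta$. Let $\mu$ be the distribution on $\Lambda$ with density proportional to $\exp(-g/\theta)$.

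**The mean gradient under $\mu$:** The function $g$ is positively homogeneous, so $g(t\lambda)=tg(\lambda)\le g(\lambda)+\theta$ for $t\in[0,1]$. Integrating over the cone that joins the origin to a facet $S$ of $\Lambda$ gives
$$\int_\Lambda e^{-g/\theta}\ge\int_0^1t^{d-1}\int_Se^{-g(t\lambda)/\theta}\,d\lambda\,dt\ge\frac1{3d}\int_Se^{-g/\theta}.$$
Since $g$ is Lipschitz, integration along the $k$th coordinate gives
$$\int_\Lambda(\partial_kg)\,e^{-g/\theta}=\theta\int_{\{\lambda_k=-1\}}e^{-g/\theta}-\theta\int_{\{\lambda_k=1\}}e^{-g/\theta}.$$
Together these imply
$$\|\mathbb E_\mu\nabla\bar f-q\|_\infty\le3d\theta.\tag{10}$$

**Sampling from $\mu$:** Draw one copy $f_0$ of $f$. Propose $\lambda$ with density proportional to $\exp\big(-(f_0(\lambda)-\langle\lambda,q\rangle)/\theta\big)$. Draw $N\sim\mathrm{Poisson}(1)$ and fresh copies $f_1,\dots,f_N$. Let $U_k$ be the projection onto $[0,1]$ of
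$$\frac12+\frac{f_k(\lambda)-f_0(\lambda)}\theta.$$
Accept with probability $\prod_{k\le N}(1-U_k)$. Otherwise, make a new proposal with the same $f_0$.

Given $(f_0,\lambda)$, the acceptance probability is $\exp(-\mathbb EU_1)\ge1/3$. By Wald's identity, at most four copies of $f$ are used in expectation.

Suppose that $\|f_0-\bar f\|\le\theta/4$. The projection is then active with probability at most $\delta$. Hence, uniformly in $\lambda$,
$$\Big|\mathbb EU_1-\frac12-\frac{\bar f(\lambda)-f_0(\lambda)}\theta\Big|\le\frac{C\delta J}\theta.$$
The terms involving $f_0$ cancel between the proposal density and the acceptance probability. The law of the output is therefore within $\delta+C\delta J/\theta\le C2^{-J}$ of $\mu$ in total variation. Since $\nabla\bar f\in[0,H]^d$, the claim follows from (10). ∎

## 6 Discussion

Simultaneous moves in a zero-sum game require only the sum of the action counts as a branching factor. In general-sum games, a small change in one player's incentives can change another player's payoff by a constant. Perfection forces a planner to resolve this effect at every step, so sparse sampling has the optimal exponent for strongly perfect planning. For Nash planning, it suffices to keep promises on average, and the Monte Carlo rate is recovered up to logarithmic factors.

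Several questions remain. For planners that are perfect only in expectation, we have located the exponent between $H$ and $2H$ but have not determined it. We have not optimized the dependence of Theorem 3 on the horizon or the action sets. We also do not know whether its rate can be achieved without history dependence or public randomness.

## Appendix A: Proof of Lemma 2

Start from the uniform distribution, and run mirror descent with potential $-2\sum_a\sqrt{p(a)}$ and step size $\alpha$ on the vectors
$$g_t(a)=\frac1\nu\log\Big(1+\frac{\nu\,\ell_t\mathbf 1\{a_t=a\}}{p_t(a)}\Big)\ge0.$$
The unprojected update is $\tilde p_{t+1}(a)=p_t(a)\big(1+\alpha\sqrt{p_t(a)}\,g_t(a)\big)^{-2}$.

The standard mirror descent inequality [LS20, Chapter 28] bounds the regret against $x$ by $D(x,p_1)/\alpha+\sum_t\langle p_t-\tilde p_{t+1},g_t\rangle$, where $D$ is the Bregman divergence. Here $D(x,p_1)\le2\sqrt k$. Since $1-(1+y)^{-2}\le2y$ for $y\ge0$, every mixed action $x$ satisfies
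$$\sum_t\langle p_t-x,g_t\rangle\le\frac{2\sqrt k}\alpha+2\alpha\sum_{t,a}p_t(a)^{3/2}g_t(a)^2.$$
The right side is nonnegative and has expectation at most $2\sqrt k/\alpha+2\alpha T\sigma^2\sqrt k$.

Next, the inequality $\log(1+y)\ge y-y^2/2$ gives
$$\ell_t-\langle p_t,g_t\rangle\le\frac{\nu\ell_t^2}{2p_t(a_t)}.$$
The right side has expectation at most $\nu k\sigma^2/2$.

Finally, Jensen's inequality shows that the conditional expectation of $\exp(\nu\langle x,g_t\rangle)$ is at most $1+\nu\langle x,\mu_t\rangle$. Thus $\exp\big(\nu\sum_t\langle x,g_t-\mu_t\rangle\big)$ has mean at most one, and
$$\mathbb E\max_{x\in\mathcal X}\Big(\sum_t\langle x,g_t-\mu_t\rangle\Big)_+\le\frac{\log(1+|\mathcal X|)}\nu.$$
Add the three bounds, with $\alpha=1/(\sigma\sqrt T)$ and $\nu=1/(\sigma\sqrt{kT})$. ∎

## Appendix B: Proof of Lemma 4

Give a node at level $t$ a uniform label, and consider any strategy that explores its subtree with a bounded number of calls. Let $m$ be the posterior mean of the label, and let $\tau$ count the labels observed at level $H+1$. We claim that
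$$\mathbb Em^2\le\kappa_t\,\mathbb E\tau,\qquad\kappa_t=(6\rho^2)^{H+1-t}.\tag{11}$$
At level $H+1$, the label is either observed or not, so $m^2=\tau$.

For the inductive step, let $P_\pm$ be the laws of the transcript given the node's label. For child $i$, let $L_i^\pm$ be the likelihoods of the responses from its subtree given its own label. Put $m_i=(L_i^+-L_i^-)/(L_i^++L_i^-)$. Since the children are conditionally independent,
$$\log\frac{dP_+}{dP_-}=\sum_i\log\frac{1+\rho m_i}{1-\rho m_i}.$$

Generate all subtrees in advance under $P_+$. Condition on the algorithm's randomness and on every subtree other than the $i$th. Child $i$ then faces a fixed strategy. Let $\mathbb E_0$ denote expectation for this strategy when the child's label is uniform. Relative to that law, its transcript under $P_+$ has density $1+\rho m_i\ge1/2$.

Adding the nonnegative reverse divergence, and then using the induction hypothesis, gives
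$$\mathbb E_0\Big[(1+\rho m_i)\log\frac{1+\rho m_i}{1-\rho m_i}\Big]\le\mathbb E_0\Big[2\rho m_i\log\frac{1+\rho m_i}{1-\rho m_i}\Big]\le\frac{16}3\rho^2\,\mathbb E_0m_i^2\le\frac{16}3\rho^2\kappa_{t+1}\,\mathbb E_0\tau_i.$$
The density bound shows that $\mathbb E_0\tau_i$ is at most twice the conditional mean of $\tau_i$ under $P_+$. Averaging and summing over $i$, we obtain
$$\mathrm{KL}(P_+\|P_-)\le\tfrac{32}3\rho^2\kappa_{t+1}\,\mathbb E_+\tau.$$
The same bound holds with the signs exchanged.

Since $(p-q)\log(p/q)\ge2(p-q)^2/(p+q)$,
$$\mathbb Em^2\le\tfrac14\big(\mathrm{KL}(P_+\|P_-)+\mathrm{KL}(P_-\|P_+)\big)\le6\rho^2\kappa_{t+1}\,\mathbb E\tau.$$
This proves (11).

A success probability of $3/4$ at the root requires $\mathbb E|m|\ge1/2$, and hence $\mathbb Em^2\ge1/4$. As $\tau\le N$, the lemma follows. ∎

## Appendix C: Proof of Lemma 5

We use induction on $h$. All the sets lie in $[0,H]^d$, so $f$ is bounded by $CJ$ and is $CJ$-Lipschitz. The sum (7) telescopes in expectation to $\bar f=\mathbb E\psi_{G_J}$.

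By the induction hypothesis and (6), the set $G_j$ is within $C2^{-j}$ of $(r,r)+E(s')$, except with probability $|\mathcal A|\delta'$. This bound holds deterministically when $j=0$ or $h=1$. Taking $j=J$ gives $\|\bar f-\psi_{F(s,a)}\|\le C2^{-J}$.

Each level-$j$ difference in (7) has norm at most $C2^{-j}$, except with probability $C\delta'$. Replace it by zero when this bound fails. There are at most $C\delta^{-4}$ summands. If $\delta'$ is a sufficiently high power of $\delta$, the replacements change $f$ with probability at most $\delta/2$, and change its mean by at most $2^{-J}$.

For fixed $\lambda$, the squared ranges of the modified, weighted summands add up to at most
$$C\sum_{j=1}^J\frac{4^{-j}}{m_j}\le\frac{C4^{-J}}{\log(1/\delta)}.$$
Apply Hoeffding's inequality on a net of $\Lambda$ with mesh $2^{-J}/J$, which has at most $\delta^{-C}$ points. Together with the Lipschitz bound, this gives $\|f-\bar f\|\le C2^{-J}$ with probability at least $1-\delta$.

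Some polytope on the grid is within $2^{-J}$ of $F(s,a)$. The bound for $\widehat F(s,a)$ therefore follows from the triangle inequality.

Finally, since $J\le\log_2(1/\delta)$, the number of calls is at most
$$\sum_{j=1}^Jm_j\big(1+C4^j\log^{3(h-1)}(1/\delta)\big)\le C4^J\log^{3h}(1/\delta).\qquad∎$$

## References

[AB09] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[ACFS02] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[APS90] D. Abreu, D. Pearce and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 1990.

[BB20] S. Ben-David and E. Blais. A new minimax theorem for randomized algorithms. *FOCS*, 2020.

[BJKK23] C. Beck, A. Jentzen, K. Kleinberg and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390, 2023.

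[BPRF06] A. Beskos, O. Papaspiliopoulos, G. Roberts and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. B*, 2006.

[DGP09] C. Daskalakis, P. Goldberg and C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM J. Comput.*, 2009.

[DHKN17] S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.

[EKPS00] W. Evans, C. Kenyon, Y. Peres and L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 2000.

[GDM+19] J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos and M. Valko. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*, 2019.

[Gil08] M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.

[GK95] M. Grigoriadis and L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Oper. Res. Lett.*, 1995.

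[GVM16] J.-B. Grill, M. Valko and R. Munos. Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. *NeurIPS*, 2016.

[Hei01] S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.

[JKSW24] Y. Jin, I. Karmarkar, A. Sidford and J. Wang. Truncated variance reduced value iteration. *NeurIPS*, 2024.

[KMN02] M. Kearns, Y. Mansour and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

[KMS00] M. Kearns, Y. Mansour and S. Singh. Fast planning in stochastic games. *UAI*, 2000.

[LKLB13] V. Lisý, V. Kovařík, M. Lanctot and B. Bošanský. Convergence of Monte Carlo tree search in simultaneous move games. *NeurIPS*, 2013.

[LS20] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[MG07] C. Murray and G. Gordon. Finding correlated equilibria in general sum stochastic games. Technical report, Carnegie Mellon University, 2007.

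[MI09] L. MacDermed and C. Isbell. Solving stochastic games. *NeurIPS*, 2009.

[MRZ25] M. Meunier, C. Reisinger and Y. Zhang. Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv:2503.21224, 2025.

[Neu15] G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.

[RG15] C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.

[Sha53] L. Shapley. Stochastic games. *Proc. Natl. Acad. Sci.*, 1953.

[SW23] Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.
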